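# The Limits of Data Augmentation for Imbalanced Regression with a Discrete Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well $n$ regression observations with an unknown covariate density can be turned into $n^*$ synthetic ones that imitate, in total variation, an iid sample with a prescribed bounded covariate density. The covariates lie on the $p$-dimensional torus, with an $s$-Hölder density bounded below. The response takes $J$ values, whose conditional probabilities multiplied by $J$ are bounded below and $\beta$-Hölder. For $n^*\le n/\log^7 n$, the best error over all algorithms is $\min\{1,\sqrt{n^*}\min(n^{-s/p},a_n)\}$, up to logarithmic factors. Here $a_n=n^{-\beta/p}$ if $\beta\le2$. If $\beta>2$, then for any fixed $\nu>0$ we have $a_n=n^{-\beta/p}J^{(\beta-2)/(p+2)}$ when $J\le n^{1-\nu}$, and $a_n=n^{-2/p}$ when $J\ge n^{1+\nu}$. The exponent of $a_n$ therefore jumps when the number of response values passes the sample size.

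## 1 INTRODUCTION

Regression models are often trained on samples whose covariates do not represent the population of interest. When the covariate distribution of that population is known, one may try to repair the sample before any learning takes place. Stocksieker et al. (2023a) propose a weighted resampling (WR), in the spirit of Smith and Gelfand (1992), and a version preceded by data augmentation (DA-WR), in which auxiliary variables are generated together with the response. Their propositions concern the convergence of the covariate distribution function. Their experiments show that several generators reach this goal while damaging the relation between covariates and response. A family of kernel generators is developed in Stocksieker et al. (2023b).

We study the strongest form that such a guarantee could take: no test should distinguish the whole synthetic sample, responses included, from a genuine balanced one. Every learning procedure then behaves on the first as it does on the second.

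This criterion is the deficiency of Le Cam (1964). It underlies sample amplification (Axelrod et al., 2020, 2022), where input and output come from the same distribution. Block and Polyanskiy (2023) find the optimal error for selecting one point when both distributions are known, and Achddou et al. (2019) treat Hölder densities that can be evaluated. Canonne et al. (2018) correct samples on discrete domains, and Jiang et al. (2026) align a categorical attribute of a black-box generator with a target.

For an unknown continuous design, one can use rejection sampling (Zadrozny, 2004) with an estimated density. The direct Hellinger bound is then $\sqrt{n^*}\,n^{-s/(2s+p)}$. One can also borrow responses from neighbours, which leads to the bias $n^{-2/p}$ of matching (Abadie and Imbens, 2006). When only a mean is to be estimated, signed corrections remove this bias, and the regularities of the design and of the regression add up (Robins et al., 2008). A sample cannot carry negative weights, and we know of no earlier result on what this constraint costs an arbitrary generator.

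Our contributions, under the assumptions of Section 2, are:

i) a lower bound for all generators, which shows that the two regularities do not add up;

ii) the dependence of the optimal rate on the number $J$ of response values, including a jump at $J\approx n$;

iii) algorithms that attain the bound up to logarithmic factors when $n^*\le n/\log^7n$.

The rate of resampling alone is included as a benchmark. Section 2 states the result, Section 3 constructs the algorithms, and Section 4 proves the lower bounds. Section 5 gives an illustration, and Section 6 discusses what remains open.

## 2 THE OPTIMAL REBALANCING ERROR

### 2.1 Notation

We observe iid pairs $(X_i,Y_i)_{i\le n}$ in $\mathcal X\times\{1,\dots,J\}$, where $\mathcal X=(\mathbb R/\mathbb Z)^p$ and $J\ge2$ may depend on $n$. The variable $Y$ contains the response and any auxiliary variables. The density $f$ of $X$ is unknown, and so are the functions
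$$g_y(x)=J\,\mathbb P(Y=y\mid X=x).$$

For $\gamma>0$ and $\ell=\lceil\gamma\rceil-1$, let $\|u\|_\gamma$ be the largest supremum norm of the derivatives of $u$ of order at most $\ell$, plus the largest $(\gamma-\ell)$-Hölder constant of those of order $\ell$. Fix $s,\beta>0$, $\nu\in(0,1)$, $B>1$, and a known target distribution $F_0$ with density $f_0\le B$. We assume:

**(A)** $f\ge1/B$ and $\|f\|_s\le B$.

**(A′)** $g_y\ge1/B$ and $\|g_y\|_\beta\le B$ for every $y$.

**(A″)** If $\beta>2$, then $J\le n^{1-\nu}$ or $J\ge n^{1+\nu}$.

A *balanced sample* consists of $n^*$ iid pairs with density $f_0(x)g_y(x)/J$. An *algorithm* is any randomized map from the observations to $n^*$ pairs $(X_j^*,Y_j^*)$. It is a *resampling algorithm* if it returns only observed pairs. Its *error* is the supremum, under (A) and (A′), of the total variation distance between the law of its output and that of a balanced sample. Let $\mathcal R$ be the infimum of the error over all algorithms.

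The letters $c,C$ denote positive constants that depend only on $(p,s,\beta,\nu,B)$. We take $n$ larger than such a constant.

### 2.2 Main result

Put $\varepsilon_n=\min(n^{-s/p},a_n)$, where
$$a_n=\begin{cases}n^{-\beta/p}&\text{if }\beta\le2,\\ n^{-\beta/p}\,J^{(\beta-2)/(p+2)}&\text{if }\beta>2,\ J\le n^{1-\nu},\\ n^{-2/p}&\text{if }\beta>2,\ J\ge n^{1+\nu}.\end{cases}$$

**Proposition 1.** *Assume (A)–(A″).*

1. *For $1\le n^*\le n$, we have $\mathcal R\ge c\min(1,\sqrt{n^*}\,\varepsilon_n)$. Moreover $\mathcal R\to1$ if $\sqrt{n^*}\,\varepsilon_n\to\infty$.*
2. *For $1\le n^*\le n/\log^7n$, we have $\mathcal R\le(\log n)^C\sqrt{n^*}\,\varepsilon_n$.*
3. *If only resampling algorithms are allowed, both statements hold with $n^{-s/p}$ in place of $\varepsilon_n$.*

The upper bounds follow from Propositions 2–4, and the lower bounds from Propositions 5–7.

## 3 RESAMPLING AND AUGMENTATION ALGORITHMS

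### 3.1 Tools

In this section $n^*\le n/\log^7n$. Put $L=\lceil\log^2n\rceil$ and $t=n/L^3$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$, uniformly over the model. A union of polynomially many events of probability $e^{-cL}$ is negligible. An algorithm that runs out of points returns copies of the first observation.

**Lemma 1.** *Suppose that the data yield a point process whose law is at negligible distance from that of a Poisson process with intensity $c\,t\,\tilde g_y(z)/J$. Suppose that $|\tilde g_y-g_y|\le e$, where $n^{-C}\le e\le1/(2B)$. Then $n^*$ of its points can be selected with error at most $C\sqrt{n^*}\,e$.*

*Proof.* Keep each point with probability $f_0(z)/B$, and draw $n^*$ of the kept points without replacement. The number kept is Poisson with mean at least $ct\ge2n^*$, so a shortage is negligible. Otherwise the selected points are iid, and the ratio of their density to $f_0g_y/J$ is $1+O(e)$. Subadditivity of the squared Hellinger distance gives the bound. ∎

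The next lemma is the geometric series device of Bernoulli factories (see Nacu and Peres, 2005).

**Lemma 2.** *Let $\hat G^{(1)},\dots,\hat G^{(L)}$ be iid with mean $G\in[1/(2B),2B]$ and bounded variance. Suppose that they leave $[1/(4B),4B]$ with negligible probability. Then a fixed function of them, with values in $[0,4B]$, has mean $1/G$ up to a negligible error.*

*Proof.* Clip the variables to $[1/(4B),4B]$. By Cauchy–Schwarz, their mean changes negligibly. Take
$$\frac1{4B}\sum_{k=0}^{L-1}\prod_{i\le k}\Big(1-\frac{\hat G^{(i)}}{4B}\Big).$$
Each factor lies in $[0,1-1/(16B^2)]$, which gives the range. Up to a negligible error, the mean is $G^{-1}\{1-(1-G/(4B))^L\}$. ∎

For a cube $Q$ of side $r$, let $\Pi_Q$ be the $L^2(Q)$ projection on polynomials of degree at most $\ell=\lceil\gamma\rceil-1$. By scaling, for $z\in Q$ and $|\alpha|\le\ell$,
$$\partial^\alpha\Pi_Qu(z)=\int_QK_\alpha u,\qquad|K_\alpha|\le Cr^{-p-|\alpha|},\tag1$$
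where the kernel $K_\alpha$ depends only on $Q$ and $z$. If $\|g\|_\gamma\le B$ and $|u-g|\le Cr^\gamma$ on $Q$, comparison with the Taylor polynomial of $g$ at $z$ gives
$$|\partial^\alpha\Pi_Qu(z)-\partial^\alpha g(z)|\le Cr^{\gamma-|\alpha|}.\tag2$$

### 3.2 Resampling

**Proposition 2.** *Under (A) and (A′), some resampling algorithm has error at most $(\log n)^C\sqrt{n^*}\,n^{-s/p}$.*

*Proof.* Cut the sample into blocks of independent Poisson$(t)$ lengths. Since $L^2t=n/L$, outside a negligible event this provides $1+CL^2$ independent Poisson processes of intensity $tfg_y/J$. The points of the first are the *candidates*. The others are *auxiliary*, and we ignore their responses.

Partition $\mathcal X$ into cubes of side $r$, with $L\le tr^p\le CL$. Give the $i$-th candidate in a cube $Q$ the restrictions to $Q$ of the $i$-th batch of $L$ auxiliary processes. Outside a negligible event, no cube has more than $CL$ candidates. We may therefore argue as if the supply of batches were unlimited.

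For a candidate at $z$, each of its auxiliary processes gives a statistic $\hat G=t^{-1}\sum_xK_0(x)$, with $\gamma=s$ in (1). Its mean is $G=\Pi_Qf(z)=f(z)+O(r^s)$. Its terms and its variance are $O(1/L)$, so Bernstein's inequality allows us to use Lemma 2. Keep the candidate with probability equal to the resulting statistic divided by $4B$.

Different candidates use independent auxiliary data, so this is an independent thinning. The kept points are Poisson with intensity $t(g_y+O(r^s))/(4BJ)$, and Lemma 1 applies. ∎

### 3.3 Augmentation by convex interpolation

Partition $\mathcal X$ into *cells* of side $h$, with $L\le nh^p\le CL$. A *request* at $z$ takes one unused observation from each of a bounded number of prescribed cells within distance $Ch$ of $z$.

All requests will be located at the points of a uniform Poisson process of intensity at most $CL^2t=Cn/L$. A cell then receives a Poisson number of requests with bounded mean. Outside a negligible event, it holds at least $cL$ observations. We may thus argue as if each cell had an unlimited iid supply of observations conditioned to fall in it. Distinct requests are then answered independently.

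A *convex request* at $z$ uses the $2^p$ cells diagonally adjacent to the cell of $z$. There is one covariate in each orthant around $z$, so no hyperplane strictly separates them from $z$. Hence $z$ is a convex combination of them. Draw one of the observations $(X,Y)$ with the weights of this combination, chosen with minimal Euclidean norm, and return $(z,X-z,Y)$. This is a randomized simplicial interpolation (Belkin et al., 2018), related to SMOTE (Chawla et al., 2002).

Let $\pi_z$ be the law of the displacement $X-z$. It depends on $f$, but it has mean zero and is supported in $[-2h,2h]^p$. Convex requests of intensity $t$ produce a Poisson process of *candidates* $(z,v,y)$ with intensity
$$\Lambda\,g_y(z+v)\,\pi_z(dv)\,dz,\qquad\Lambda=t/J.\tag3$$

**Proposition 3.** *Under (A) and (A′), for every $J$, we have $\mathcal R\le(\log n)^C\sqrt{n^*}\,n^{-\min(\beta,2)/p}$.*

*Proof.* Since $\pi_z$ is centred, $\int g_y(z+v)\pi_z(dv)=g_y(z)+O(h^{\min(\beta,2)})$. Forget $v$ and apply Lemma 1. ∎

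### 3.4 Augmentation followed by resampling

Order two is the usual limit for positive linear smoothers (Korovkin, 1960). To go further, we reject candidates according to the positions of other observations with the same response.

> **Algorithm 1: Augmentation with curvature correction**
>
> **Input:** the data; $n^*$; $f_0$; the constants of the model.
>
> **DA step:** generate the candidates (3).
>
> **Resampling step:** for each candidate, compute the statistic $U\in[-1,1]$ constructed below, and keep $(z,y)$ with probability $(1-U)/2$.
>
> **Output:** $n^*$ of the kept pairs, selected as in Lemma 1.

**Proposition 4.** *Assume (A), (A′), $\beta>2$ and $J\le n^{1-\nu}$. Then Algorithm 1 has error at most*
$$(\log n)^C\sqrt{n^*}\,n^{-\beta/p}J^{(\beta-2)/(p+2)}.$$

*Proof.* For a candidate $(z,v,y)$, put
$$G=g_y(z+v),\qquad R=g_y(z+v)-g_y(z)-\nabla g_y(z)\cdot v.$$
Then $|R|\le Ch^2$ and $\int(G-R)\,\pi_z(dv)=g_y(z)$. We therefore seek a statistic $U$ with mean close to $R/G$.

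*Step 1: removing the design from the auxiliary data.* Let $\ell=\lceil\beta\rceil-1$. The nodes $\{\alpha\in\mathbb N^p:|\alpha|\le\ell\}$ are unisolvent for polynomials of degree at most $\ell$. Let $D$ be their number.

A *signed request* at $z'$ takes an observation $(X_\alpha,Y_\alpha)$ from the cell of $z'+Th\alpha$ for each $\alpha$, where $T$ is a large constant integer. The point $(X_\alpha-z')/(Th)$ is within $1/T$ of $\alpha$ in each coordinate. Hence the Lagrange weights $w_\alpha$ for evaluation at $z'$ exist and are bounded. Draw $\alpha$ uniformly and return $(z',W,Y)=(z',Dw_\alpha,Y_\alpha)$. Then $|W|\le C$, and
$$\bar g_y(z'):=J\,\mathbb E[W\mathbf 1_{Y=y}\mid z']=\mathbb E\sum_\alpha w_\alpha g_y(X_\alpha)=g_y(z')+O(h^\beta).$$
We generate $CL^2$ independent auxiliary processes of signed requests, each of intensity $t$.

Partition $\mathcal X$ into cubes of side $r_0$, with $L\le\Lambda r_0^p\le CL$. Since $J\le n^{1-\nu}$, we have $r_0\le n^{-c}$. Outside a negligible event, each pair (cube, response value) has at most $CL$ candidates. As in Proposition 2, each candidate receives its own batch of $CL$ auxiliary processes, restricted to its cube and its response value. These restrictions are independent across candidates.

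*Step 2: elementary statistics.* Say that a number has *cost* at most $b$ if it is, up to a negligible error, the mean of a statistic of the candidate's batch that is bounded by $b$. Costs add under sums. They multiply under products whose factors use disjoint auxiliary processes. All costs below are polynomial in $n$, so negligible errors remain negligible.

Put $\theta=h/r_0\asymp(JL^3)^{-1/p}$. Let $j^*$ be the largest integer such that $\theta^22^{j^*(p+2)}\le c_0$, where $c_0$ is a small constant chosen below. Put $r_j=2^{-j}r_0$ and
$$H=r_{j^*}\asymp h\,(JL^3)^{1/(p+2)}.$$
For large $n$, we have $j^*\ge0$ and $H\ge h$.

For $0\le j\le j^*$, let $Q_j$ be the dyadic subcube of side $r_j$ that contains $z$. Define $G_j$ and $R_j$ as $G$ and $R$, with the polynomial $\Pi_{Q_j}\bar g_y$ in place of $g_y$. By (2) and a Taylor expansion in $v$,
$$|G_j-G|\le Cr_j^\beta,\qquad|R_j-R|\le Ch^2r_j^{\beta-2}.\tag4$$

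By (1), both numbers have the form $\int_{Q_j}K\bar g_y$, with $|K|\le Cr_j^{-p}$ and $|K|\le Ch^2r_j^{-p-2}$ respectively. One restricted auxiliary process gives the unbiased statistic $\Lambda^{-1}\sum WK(z')$. Outside a negligible event, this process has at most $CL\le C\Lambda r_0^p$ points. After clipping,
$$\operatorname{cost}(G_j)\le C2^{jp},\qquad\operatorname{cost}(R_j)\le C\theta^22^{j(p+2)}.\tag5$$
The statistic for $G_0$ has terms and variance $O(1/L)$. By Bernstein's inequality and Lemma 2, $1/G_0$ has cost at most $4B$, using $L$ processes.

*Step 3: the ratio.* Since $r_0\le n^{-c}$, there is a constant $k_0$ with $r_0^{k_0}\le h$. By (4) and a geometric expansion,
$$\frac RG=\sum_{k=0}^{k_0}\frac{R_{j^*}(G_0-G_{j^*})^k}{G_0^{k+1}}+O(h^2H^{\beta-2}).$$
Write $\rho_0=R_0$, and for $j,i\ge1$ write $\rho_j=R_j-R_{j-1}$ and $\Delta_i=G_{i-1}-G_i$. Telescoping turns the sum into a sum of terms
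$$\rho_j\,\Delta_{i_1}\cdots\Delta_{i_k}\,G_0^{-k-1}.$$
With $|i|=i_1+\dots+i_k$, we keep the terms such that $j+|i|\le j^*$. This is a hyperbolic truncation, as in Smolyak (1963) and Robins et al. (2008).

A discarded term has $k\ge1$. By (4), $|\rho_j|\le Ch^22^{-j(\beta-2)}$ and $|\Delta_i|\le Cr_0^\beta2^{-i\beta}$. Summing first over $j>j^*-|i|$, the discarded terms total at most
$$Ch^2r_0^\beta\,2^{-j^*(\beta-2)}\sum_{k\le k_0}\sum_{i_1,\dots,i_k}2^{-2|i|}\le Ch^2H^{\beta-2}.$$

Each kept term needs at most $CL$ auxiliary processes. By (5), the total cost of the kept terms is at most
$$C\theta^2\sum_{k\le k_0}\sum_{i_1,\dots,i_k}\ \sum_{j\le j^*-|i|}2^{j(p+2)+p|i|}\le C\theta^22^{j^*(p+2)}\le Cc_0.$$
This constant $C$ does not depend on $c_0$, so we may choose $c_0$ with $Cc_0\le1$. We obtain $U\in[-1,1]$ with mean $R/G+O(h^2H^{\beta-2})$.

The resampling step is an independent thinning of (3). The kept pairs are therefore Poisson with intensity $\frac\Lambda2\{g_y(z)+O(h^2H^{\beta-2})\}$. Lemma 1 and the value of $H$ complete the proof. ∎

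## 4 LOWER BOUNDS

In this section $1\le n^*\le n$. The proofs rest on an asymmetry. An observation inside a small positive bump is evidence that the bump is raised. The absence of an observation is much weaker evidence that it is lowered. An algorithm cannot choose its outputs so that the second effect cancels the first.

### 4.1 A testing scheme

**Lemma 3.** *Let $P$ and $Q$ be laws of $\xi\in\{-1,1\}^m$. Suppose that the mean of each $\xi_j$ given $\xi_1,\dots,\xi_{j-1}$ is at least $0$ under $P$, and at most $-\mu<0$ under $Q$. Then*
$$\mathrm{TV}(P,Q)\ge\max\Big\{\tfrac1{32}\min(1,\sqrt m\,\mu),\ 1-2e^{-m\mu^2/8}\Big\}.$$

*Proof.* By sequential coupling, $P$ dominates iid fair signs, and $Q$ is dominated by iid signs of mean $-\mu$. Hoeffding's inequality gives the second bound.

For the first, put $u=\min(\sqrt m\mu,1/4)$ and $S=\sum_j\xi_j$. Under fair signs, $\mathbb E|S|\ge\sqrt{m/3}$. The likelihood ratio $\prod_j(1-u\xi_j/\sqrt m)$ equals $1-uS/\sqrt m$ plus a remainder of squared $L^2$ norm at most $e^{u^2}-1-u^2\le u^4$. Thus
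$$\mathbb E_Q\operatorname{sgn}S\le-u/\sqrt3+u^2\le-u/4,$$
whereas $\mathbb E_P\operatorname{sgn}S\ge0$. Hence $\mathrm{TV}(P,Q)\ge u/8$. ∎

Fix a smooth function $\psi:[0,1]^p\to[0,1]$ that vanishes near the boundary and equals $1$ on $[1/4,3/4]^p$. Let $\psi_Q$ be its rescaling to a cube $Q$. The *plateau* and the *core* of a cube are the concentric cubes with one half and one quarter of its side.

Let $\kappa\le1/32$ be a small constant depending on $p$ and $B$. Partition $\mathcal X$ into cells $I$ of side $h\asymp n^{-1/p}$, with $nh^p\le\kappa$. Draw independent fair signs $\sigma_I$ and put
$$\varphi=1+\eta\sum_I\sigma_I\psi_I,\qquad n^{-C}\le\eta\le ch^s.$$
Independently, draw functions $\Gamma_y$ with values in $[0.9,1.1]$, to be specified. With $\bar\Gamma=J^{-1}\sum_y\Gamma_y$, our prior is
$$f=\frac{\varphi\bar\Gamma}{\int\varphi\bar\Gamma},\qquad g_y=\frac{\Gamma_y}{\bar\Gamma}.$$
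Since $B>1$, conditions (A) and (A′) hold when $\eta h^{-s}$, $\|\bar\Gamma-1\|_s$ and all $\|\Gamma_y-1\|_\beta$ are below a small constant.

Let $\mathcal N$ be a Poisson process of intensity $2n\varphi(x)\Gamma_y(x)/J$. We run the algorithm on $n$ of its points, drawn without replacement. When there are enough points, they have the law of the observations. Call $\mathcal N$ *bad* if it has fewer than $n$ points or if some cell holds more than $L$ points. This event is negligible.

Let $N_I$ be the number of points of $\mathcal N$ in the plateau of $I$. If $\mathcal N$ is not bad, the mean of $\sigma_I$ given $\mathcal N$ and all other parameters is
$$\tanh\Big(\sum_{(x,y)\in\mathcal N}\operatorname{artanh}(\eta\psi_I(x))-2n\eta\int\psi_I\bar\Gamma\Big)\ \ge\ \eta\Big(\frac{N_I}2-4\kappa\Big).\tag6$$
Indeed, the argument is at least $\eta(N_I-4\kappa)$, and $\eta L\to0$. A balanced sample, in contrast, is independent of the signs $\sigma_I$.

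Our tests read the outputs in order. They decide from the first $j$ outputs whether the $j$-th is *retained*. A retained output receives a score $S_j$ with $|S_j|\le C_1$, for a constant $C_1$. The score depends on that output and on a *block* of parameters, disjoint from the blocks of earlier retained outputs. Other outputs have score $0$.

**Lemma 4.** *Suppose that the bad event, possibly enlarged by another event determined by $\mathcal N$, has probability $o(\eta)$. Suppose also that:*

*(a) for the output of the algorithm, off the bad event, a retained score has nonnegative mean given $\mathcal N$, the algorithm's randomness and the parameters outside its block;*

*(b) for a balanced sample, a retained score $S_j$ has mean at most $-c\eta$ given the first $j$ pairs and the parameters outside its block;*

*(c) for a balanced sample, each pair is retained with probability at least $c$ given the earlier pairs and all parameters.*

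*Then the error of the algorithm is at least $c\min(1,\sqrt{n^*}\eta)$, and it tends to $1$ if $\sqrt{n^*}\eta\to\infty$.*

*Proof.* Draw signs $\xi_j$ with means $S_j/C_1$, using fresh randomness. For the output of the algorithm, replace them by fair signs on the bad event. The earlier signs involve only other blocks. So (a)–(c) give the hypotheses of Lemma 3, with $\mu=c\eta$.

Applying the same randomized map to two laws does not increase their distance, and neither does averaging over the prior. Hence the distance between the two laws of $\xi$ is at most the error plus $o(\eta)$. ∎

### 4.2 Resampling

**Proposition 5.** *Every resampling algorithm has error at least $c\min(1,\sqrt{n^*}\,n^{-s/p})$. The error tends to $1$ if $\sqrt{n^*}\,n^{-s/p}\to\infty$.*

*Proof.* Take $\Gamma_y=1$ and $\eta=ch^s$. By averaging over translations, we can place the grid so that the cores have total $F_0$-mass at least $4^{-p}$.

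Retain an output if it lies in the core of a cell $I$ that contains no earlier output. Give it the block $\sigma_I$ and the score $\sigma_I-\eta/4$. The output is an observed point, so $N_I\ge1$, and (6) gives (a). Condition (b) is immediate. The probability in (c) is at least $4^{-p}-B\kappa$. ∎

### 4.3 A moderate number of response values

**Proposition 6.** *Statement 1 of Proposition 1 holds if $\beta\le2$ or $J\le n^{1-\nu}$.*

*Proof.* *The prior.* Put $M=\lfloor J^{1/(p+2)}\rfloor$ if $\beta>\max(2,s)$, and $M=1$ otherwise. Partition $\mathcal X$ into cubes $Q$ of side $H$, where $1/H=\lceil(n/\kappa)^{1/p}/M\rceil$. Divide these into cells of side $h=H/M$. Put $\rho=1/(64M^2)$. Since $M^{p+2}\le J$,
$$nH^p/J\le\kappa/M^2=64\kappa\rho.\tag7$$

Let $u(x)\in[0,1]^p$ be the rescaled coordinate in $Q$, and put
$$\Phi_Q=\psi_Q\cdot(1,u_1,\dots,u_p,|u|_2^2).$$
Draw independent vectors $\tau_{y,Q}$, uniform in the unit ball of $\mathbb R^{p+2}$, and set
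$$\Gamma_y=1+\delta\sum_Q\langle\tau_{y,Q},\Phi_Q\rangle,\qquad\delta=c\min\big(H^{\max(s,\beta)},M^2h^s\big),\qquad\eta=2\delta\rho.$$
For small $c$, conditions (A) and (A′) hold. If $\beta>\max(2,s)$, then $\eta\asymp\min(h^\beta M^{\beta-2},h^s)$. Otherwise $\eta\asymp h^{\max(s,\beta)}$. In both cases $\eta\asymp\varepsilon_n$.

*The test.* Let $\mathcal X_0$ be the set of points that lie both in the core of their cell and in the plateau of their cube. In each coordinate, this set has measure $1/4$ if $M=1$, and at least $\lfloor M/2\rfloor/(4M)\ge1/12$ otherwise. After translating both grids, we may assume $F_0(\mathcal X_0)\ge12^{-p}$.

Retain an output $(z,y)$, with cell $I$ and cube $Q$, if all of the following hold:

- $z\in\mathcal X_0$;
- no earlier output lies in $I$;
- no earlier output lies in $Q$ and has response $y$;
- at most $J$ earlier outputs lie in $Q$.

At most $n/J$ cubes violate the last condition. For a balanced sample, the probability of retention given the past and the parameters is therefore at least
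$$12^{-p}-Bnh^p-3BnH^p/J\ge12^{-p}-4B\kappa.$$
This gives (c).

The block of a retained output is $(\sigma_I,\tau)$, where $\tau=\tau_{y,Q}$. Put $b=(|u(z)|_2^2-\rho,\,-2u(z),\,1)$, so that
$$\chi(x):=\langle b,\Phi_Q(x)\rangle=\psi_Q(x)\,\frac{|x-z|_2^2-h^2/64}{H^2}.$$
We have $-\rho\le\chi\le p$ and $\chi(z)=-\rho$. Also, $\chi\ge0$ outside the plateau of $I$. The score is
$$S=\sigma_I+\langle\tau,b\rangle+\frac{\delta\rho}{12(p+4)}.$$

Let $\omega(\tau)=(1-|\tau|_2^2)/2\in[0,1/2]$. Its prior mean is $1/(p+4)$. For a smooth positive likelihood $\mathcal L$, the integral of $\partial_b(\omega\mathcal L)$ over the ball is zero. Under the posterior, therefore,
$$\mathbb E\langle\tau,b\rangle=\mathbb E\big[\omega(\tau)\,\partial_b\log\mathcal L(\tau)\big].\tag8$$
Identities of this Stein type also drive score attacks in privacy (Cai et al., 2023).

*Condition (a).* For the likelihood of $\mathcal N$, inequality (7) gives
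$$\partial_b\log\mathcal L=\delta\sum_{x:(x,y)\in\mathcal N}\frac{\chi(x)}{\Gamma_y(x)}-\frac{2n\delta}J\int\varphi\chi\ \ge\ -2\delta\rho N_I-256p\kappa\delta\rho.$$
By (8), the mean of $\langle\tau,b\rangle$ given all other parameters is at least $-\delta\rho(N_I+128p\kappa)$. By (6), that of $\sigma_I$ is at least $\delta\rho(N_I-8\kappa)$. Both bounds depend only on $\mathcal N$, so they survive averaging over the rest of the block. The terms in $N_I$ cancel, and (a) holds once $136p\kappa\le1/(12(p+4))$.

*Condition (b).* Now let $\mathcal L$ be the likelihood of the first $j$ balanced pairs. An earlier pair located at $x\in Q$ has a response other than $y$ and lies outside $I$. It contributes $-\delta\chi(x)/(J\bar\Gamma(x))\le0$ to $\partial_b\log\mathcal L$. Since $J\ge2$ and $\delta\to0$, the current pair contributes
$$-\delta\rho\Big(\frac1{\Gamma_y(z)}-\frac1{J\bar\Gamma(z)}\Big)\le-\frac{\delta\rho}3.$$

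At most $J$ earlier pairs lie in $Q$, so $\log\mathcal L$ varies by $O(\delta)$ over the ball. The posterior mean of $\omega$ is thus at least $1/(2(p+4))$. By (8), $\mathbb E\langle\tau,b\rangle\le-\delta\rho/(6(p+4))$. The sign $\sigma_I$ is fair, so (b) holds. Lemma 4 completes the proof. ∎

### 4.4 More response values than observations

Algorithm 1 exploits repeated response values. Repetitions still occur when $J$ is somewhat larger than $n$, but the reciprocal $1/g_y$ can no longer be estimated. The next proof makes repetitions useless by giving the response values random frequencies and cancelling their moments. Polynomial arguments of this kind are standard for large alphabets (Wu and Yang, 2016).

**Proposition 7.** *Statement 1 of Proposition 1 holds if $\beta>2$ and $J\ge n^{1+\nu}$.*

*Proof.* *The prior.* Arrange the response values in pairs $(r,e)$, with $r\le J/2$ and $e=\pm1$. If $J$ is odd, the spare value has $\Gamma_y=1$. Fix a small constant $\delta>0$. For each $r$, independently draw $A_r$ uniformly in $[1-\delta,1+\delta]$, and $w_r$ uniformly among the $4p+2$ functions $\pm1$, $\pm\cos2\pi x_i$, $\pm\sin2\pi x_i$. Set
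$$\Gamma_{(r,e)}=A_r(1+e\delta w_r),\qquad\eta=ch^{\max(s,2)}\asymp\varepsilon_n.$$
The function $\bar\Gamma$ is constant, and (A) and (A′) hold. The covariance of $w_r$ is
$$V(x-z):=\mathbb E\,w_r(x)w_r(z)=\frac{1+\sum_i\cos2\pi(x_i-z_i)}{2p+1}.$$
For $|v|_\infty\le1/2$ and either sign,
$$V(0)\pm V(v)\ge\frac{8|v|_\infty^2}{2p+1}.\tag9$$

Put $\lambda=4n/J$, which tends to zero. We also call $\mathcal N$ bad if some $r$ occurs more than $K$ times. This has probability at most $J(2\lambda)^{K+1}\le8n(8n^{-\nu})^K$, which is $o(\eta)$ for a large constant $K$.

Let $\pi_k$ be the law on $[1-\delta,1+\delta]$ with density proportional to $a^ke^{-\lambda a}$. There is a polynomial $q$ of degree at most $K$ such that
$$\int q\,d\pi_k=\mathbf 1_{k=1}\quad(0\le k\le K),\qquad|q|\le C\text{ on }[1-\delta,1+\delta].\tag{10}$$
Indeed, the Gram matrix of $1,a,\dots,a^K$ for the weight $e^{-\lambda a}$ converges to a positive definite matrix as $\lambda\to0$.

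*The test.* Place the grid as in Proposition 5. Retain an output $(z,(r,e))$ if $z$ is in the core of its cell $I$, and no earlier output has the same $I$ or the same $r$. The spare value is never retained. The probability in (c) is at least $4^{-p}-B\kappa-O(\lambda)$.

The block is $(\sigma_I,A_r,w_r)$, and the score is
$$S=\sigma_I+q(A_r)\Big(\zeta-\frac\eta2\Big)+\frac\eta4,\qquad\zeta=\delta V(0)-e\,w_r(z).$$

*Condition (a).* Suppose that $r$ occurs $k\le K$ times in $\mathcal N$, at points $(x_i,(r,e_i))$. Given all other parameters, the likelihood of $(A_r,w_r)$ is proportional to
$$A_r^k\exp\Big(-\lambda A_r\int\varphi\Big)\prod_{i\le k}\big(1+e_i\delta w_r(x_i)\big).$$
So $A_r$ and $w_r$ are conditionally independent. Since $|\int\varphi-1|\le\eta$, property (10) gives $\mathbb E\,q(A_r)=\mathbf 1_{k=1}+O(\lambda\eta)$. Together with (6), this yields
$$\mathbb ES\ge\frac{\eta N_I}2+\mathbf 1_{k=1}\Big(\mathbb E\zeta-\frac\eta2\Big)+\eta\Big(\frac14-4\kappa-O(\lambda)\Big).$$
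The last term is positive, which settles the case $k\ne1$.

If $k=1$, then (9) gives
$$\mathbb E\zeta=\delta\{V(0)-ee_1V(x_1-z)\}\ge\frac{8\delta\,|x_1-z|_\infty^2}{2p+1}.$$
Either $x_1$ is in the plateau of $I$, and then $N_I\ge1$. Or $|x_1-z|_\infty\ge h/8$, and then $\mathbb E\zeta\ge\eta/2$, provided the constant in $\eta$ is small enough. In both cases $\mathbb ES\ge0$.

*Condition (b).* Given the first $j$ balanced pairs and the parameters outside the block, the variables $\sigma_I$, $w_r$ and $A_r$ are independent. The sign $\sigma_I$ is fair. The law of $w_r$ is tilted by $1+e\delta w_r(z)$, so $\mathbb E\zeta=0$.

The density of $A_r$ is proportional to $a(2a+\Sigma)^{-j}$, where $\Sigma\ge J/2$ is the sum of the other $\Gamma_y$. Since $j\le n$, this law is within $O(\lambda)$ of $\pi_1$ in total variation. Thus $\mathbb E\,q(A_r)=1+O(\lambda)$ and $\mathbb ES=-\eta/4+O(\lambda\eta)$. Lemma 4 completes the proof. ∎

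## 5 ILLUSTRATION

Take $n^*=\lfloor n^v\rfloor$ with $0<v<1$. By Proposition 1, the optimal error tends to $0$ when $n^*$ is polynomially smaller than $\varepsilon_n^{-2}$, and to $1$ when it is polynomially larger. Table 1 gives this critical size in one example.

| Algorithms allowed | Number of response values | Critical size |
|---|---|---|
| Resampling only | any | $n^{1/4}$ |
| All | $J$ bounded | $n$ |
| All | $J\asymp n^{1/2}$ | $n^{4/5}$ |
| All | $J\asymp n^{0.99}$ | $n^{0.604}$ |
| All | $J\ge n^{1.01}$ | $n^{1/2}$ |

*Table 1: Critical synthetic sample size for $p=8$, $s=1$, $\beta=4$.*

In general, let $\beta>2$ and $J\asymp n^u$. As $u$ increases to $1$, the exponent of $1/a_n$ decreases linearly to
$$\frac2p\cdot\frac{\beta+p}{2+p}.$$
It then drops to $2/p$ for every $u>1$.

This quantifies the cost of generating auxiliary variables along with the response. Before the jump, each additional binary variable multiplies $a_n$ by $2^{(\beta-2)/(p+2)}$. With $(1+\nu)\log_2n$ such variables, smoothness beyond order two brings no gain in the worst case. If in addition $p\ge4$ and $s\le p/2$, every algorithm has error bounded away from zero for $n^*$ proportional to $n$. This includes DA-WR with any generator, at the size $n^*=n$ used in the illustration of Stocksieker et al. (2023a).

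## 6 DISCUSSION AND PERSPECTIVES

Under our assumptions, augmentation improves on resampling by a power of $n$ exactly when $a_n$ is polynomially smaller than $n^{-s/p}$. The optimal rate is the better of the two, and no combination of the methods improves on it beyond logarithmic factors. The lower bounds apply to every larger model, for instance to covariates in the unit cube without periodicity.

We have not determined the logarithmic factors, the error for $n/\log^7n<n^*\le n$ when $\varepsilon_n=o(n^{-1/2})$, or the shape of the transition for $J=n^{1+o(1)}$. Our algorithms use the constants of the model and are designed to establish rates. Their analysis does not cover continuous responses, or sampling densities that vanish at the edge of their support. Finally, total variation protects every later use of the synthetic sample, and a single specified learner may tolerate a larger one.
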